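# A consensus-based method with a gradient step and nearly uniform weights minimizes randomly rotated multi-well sums with O(log d) particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus-based optimization (CBO) algorithm of Wei, Wu and Bian, which combines a noise shared by all particles with a forward-difference gradient step. The objective is a uniformly random rotation of a sum of $d$ smooth one-dimensional functions, with a weak coupling allowed. The summands come from a fixed finite list of generic confining functions, each used in a positive proportion. Their global wells may be narrow and isolated. We use Gaussian initial data, a weight parameter $\beta\le d^{-2}$, suitable small parameters, and one step-size reduction triggered by the variance of the swarm. We prove that $\mathcal O(\log d)$ particles then come within $\varepsilon$ of the global minimizer in $\mathcal O(\log(d/\varepsilon))$ iterations, with probability tending to one as $d\to\infty$. The constants depend on the summands and can be very large. When the minimizer has norm of order $\sqrt d$, the number of function evaluations is optimal up to logarithmic factors. In that case, the same method without the gradient step needs exponentially many particles for any fixed mean-square contractive parameters.

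## 1 Introduction

Consensus-based optimization [2] minimizes a function $f:\mathbb R^d\to\mathbb R$ with $N$ particles. They drift toward their average with weights $e^{-\beta f}$, and receive a noise proportional to their distance from it. Componentwise noise was introduced in [3]. Ha, Jin and Kim [4] analyzed a discrete scheme in which all particles share the noise, which we call vanilla-CBO.

Global convergence is known in the mean-field limit [5], also with a gradient drift [8], and for sufficiently large finite swarms [6, 7]. These proofs rest on the Laplace principle or on selection of the best particle. Some particle must be near the minimizer, and the resulting bounds on $N$ are in general exponential in $d$.

Bonandin, Riedl and Veneruso [9] obtain better dimension dependence for separable objectives whose axes agree with those of the noise. They ask how the method could align itself with a structure that is not known in advance. Fiedler and Roith [10] continue this line for linearly separable functions.

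Wei, Wu and Bian [1] added a forward-difference gradient step to vanilla-CBO and called the result ESCBO. It performed much better in their experiments, but their theory does not establish this advantage. Their error estimate bounds the essential infimum of the final objective value, so it gives no success probability. Their $\mathcal O(\log\varepsilon^{-1})$ iteration bound assumes that a particle already lies in a small ball around the minimizer.

We prove that the gradient step can remove the exponential dependence on dimension, with no alignment. We consider

$$\min_{x\in\mathbb R^d} f(x)=F(Qx),\qquad F(y)=\sum_{l=1}^d\phi_{p(l)}(y_l)+h(y). \tag{1.1}$$

Here $Q$ is a Haar-distributed orthogonal matrix unknown to the algorithm, $\phi_1,\dots,\phi_P$ are fixed multi-well profiles, and $h$ is a weak coupling.

**Contributions.** We assume that the profiles are smooth, confining and generic, that each is used in a positive proportion, and that the initial data are standard Gaussian (Assumptions 1–3).

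- With $\beta\le d^{-2}$, suitable small parameters and one step-size reduction, ESCBO solves (1.1) to accuracy $\varepsilon$ with probability $1-o(1)$. It uses $\mathcal O(\log d)$ particles and $\mathcal O(\log(d/\varepsilon))$ iterations (Theorem 6.2). No funnel structure is assumed.
- The proof does not use the Laplace principle. In the hidden basis, the shared noise acts as independent noises with temperature proportional to the variance of the swarm (Proposition 4.1). With a gradient drift, this variance first becomes small only when most of the mass in every coordinate is in the global well (Proposition 5.2). Consensus then averages out the remaining errors.
- If $\|x^*\|$ is of order $\sqrt d$, vanilla-CBO with fixed $(1-\lambda)^2+\delta^2<1$ needs $e^{\Omega(d)}$ particles for every $\beta$. Any algorithm needs $\Omega(d)$ function values (Proposition 7.1).

Several ideas are borrowed. The hierarchy of wells at low temperature is classical [11, 12]. Temperatures controlled by a swarm appear in [13], and coupling gradient iterations to a common average appears in [16]. We use Siegmund's duality [14], synchronous coupling [15], and a resampling argument of leave-one-out type [20].

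Section 2 collects preliminaries, and Section 3 gives the algorithm and assumptions. Section 4 analyzes the noise, and Section 5 a limiting diffusion. Section 6 proves the main theorem, Section 7 gives lower bounds, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the componentwise product. For $a\in\mathbb R^N$, let $|a|_N=\|a\|/\sqrt N$, let $\bar a$ be the average of its entries, and let $\Pi a=a-\bar a\mathbf 1$. The constants $c,C>0$ do not depend on $d$, $N$ or $\varepsilon$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

Following [19], we write $X\prec Y$, or $X=\mathcal O_\prec(Y)$, if for all $a,D>0$ and all large $d$,
$$\mathbb P(|X|>d^aY)\le d^{-D},$$
uniformly in any indices. This relation is preserved by maxima over polynomially many indices.

### 2.2 Probabilistic tools

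We use the following standard facts [17].

- If $\xi$ is a standard Gaussian vector and $\Psi$ is $\Lambda$-Lipschitz, then $\mathbb P(|\Psi(\xi)-\mathbb E\Psi(\xi)|>t\Lambda)\le2e^{-t^2/2}$.
- (Bernstein) Let $X_j$ be independent and centered, with uniformly bounded subexponential norms. Then $\mathbb P(|\sum_jw_jX_j|>t)\le2\exp(-c\min\{t^2/\|w\|^2,\ t/\|w\|_\infty\})$.
- A Haar matrix satisfies $\max_{l,j}|Q_{lj}|\prec d^{-1/2}$. With high probability, $\max_{l,j}Q_{lj}^2\le Cd^{-1}\log d$.

We also use $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices [18].

### 2.3 Gradient estimation

The forward difference is $g_j(x)=(f(x+\sigma e_j)-f(x))/\sigma$. If $\nabla f$ is $L$-Lipschitz, Taylor's formula gives

$$\|g(x)-\nabla f(x)\|\le L\sigma\sqrt d. \tag{2.1}$$

## 3 The ESCBO algorithm and the class of objectives

Let $\eta^k\sim\mathcal N(0,\delta^2I_d)$ be independent. The iteration of [1] is

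$$x^{i,k+1}=x^{i,k}-(\lambda+\eta^k)\odot(x^{i,k}-\bar x^{\star,k})-\alpha_kg(x^{i,k}),\qquad \bar x^{\star,k}=\frac{\sum_ix^{i,k}e^{-\beta f(x^{i,k})}}{\sum_ie^{-\beta f(x^{i,k})}}. \tag{3.1}$$

One iteration uses $N(d+1)$ function values. Vanilla-CBO is the case $\alpha_k\equiv0$. Define

$$m^k=\frac1N\sum_ix^{i,k},\qquad u^{i,k}=x^{i,k}-m^k,\qquad \hat V_k=\frac1{d(N-1)}\sum_i\|u^{i,k}\|^2.$$

We reduce the step size once, when the particles nearly agree:

$$\kappa=\min\{k:\hat V_k\le V_*\},\qquad \alpha_k=\alpha\ \text{ for }k<\kappa,\qquad \alpha_k=\alpha'\ \text{ for }k\ge\kappa. \tag{3.2}$$

**Assumption 1.** Each profile $\phi\in\{\phi_1,\dots,\phi_P\}$ satisfies the following.

1. It is $C^2$, $\phi''$ is bounded, and $t\phi'(t)\ge a_0t^2-a_1$ for some $a_0,a_1>0$.
2. Its critical points are nondegenerate.
3. Between any two local minimizers with equal values, it takes a smaller value.

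Thus $\phi_p$ has finitely many critical points and a unique global minimizer $z_p$. Item 3 holds whenever the local minimum values are distinct. Every translate of the Rastrigin profile $t^2+10-10\cos2\pi t$ also satisfies the assumption.

**Assumption 2.** In (1.1), the proportion $\nu_p$ of indices with $p(l)=p$ is at least a fixed $\nu>0$. The function $h$ is deterministic and $C^2$, with $\|\nabla h\|_\infty\le\epsilon_h$ and $\|\nabla^2h\|\le\epsilon_h$ everywhere, where $\epsilon_h\le1$. The matrix $Q$ is Haar distributed on $O(d)$.

**Assumption 3.** The $x^{i,0}$ are i.i.d. $\mathcal N(0,I_d)$. The initial data, the noise and $Q$ are independent. Moreover,
$$2\le N\le d^{1/4},\qquad 0\le\beta\le d^{-2},\qquad 0<\sigma\le d^{-1},\qquad \lambda,\delta,\alpha_k\in[0,1].$$

**Remark 3.1.** Suppose that $f(x)=F(Q_0x)$ for a fixed unknown orthogonal matrix $Q_0$. Draw a Haar matrix $U$ and apply the algorithm to $x\mapsto f(Ux)$. Since $Q_0U$ is Haar, our results cover every hidden orthonormal basis after this change of variables.

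Set $L=1+\max_p\sup|\phi_p''|$. Fix $R,\mu>0$ such that $\phi_p''\ge2\mu$ on $[z_p-R,z_p+R]$ for all $p$. Let $z=(z_{p(l)})_l$ and $\mathcal B=\{y:\|y-z\|_\infty\le R\}$.

**Lemma 3.1.** Under Assumptions 1 and 2, if $\epsilon_h$ is below a constant independent of $d$, then $F$ has a unique global minimizer $y^*$. It lies in $\mathcal B$, and $\mu I\preceq\nabla^2F\preceq LI$ on $\mathcal B$. If $\phi_p$ has $n_p$ local minimizers, then $F$ has at least $\prod_ln_{p(l)}$ local minimizers.

*Proof.* We have $\phi_p(t)-\phi_p(z_p)\ge c(t-z_p)^2$, so $F$ is coercive. At a global minimizer $y$, replacing $y_l$ by $z_{p(l)}$ cannot decrease $F$. Hence $c|y_l-z_{p(l)}|\le\epsilon_h$, and $y\in\mathcal B$. The Hessian bounds hold for $\epsilon_h\le\mu$ and imply uniqueness.

Finally, take a small cube around any product of local minimizers of the profiles. The outward derivative of $F$ is positive on each face, so the minimum over the cube is interior. ∎

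We write $x^*=Q^\top y^*$ and pass to hidden coordinates:
$$y^{i,k}=Qx^{i,k},\quad \bar y^k=Qm^k,\quad v^{i,k}=Qu^{i,k},\quad M_k=Q\,\mathrm{diag}(\eta^k)Q^\top.$$
The $y^{i,0}$ are standard Gaussian and independent of $Q$ and the noise. The iteration becomes

$$y^{i,k+1}=y^{i,k}-(\lambda I+M_k)v^{i,k}-\alpha_k\nabla F(y^{i,k})+\rho^{i,k}, \tag{3.3}$$

where, by (2.1),

$$\rho_k:=\max_i\|\rho^{i,k}\|\le\|(\lambda+\eta^k)\odot(\bar x^{\star,k}-m^k)\|+L\sigma\sqrt d. \tag{3.4}$$

The derivative of the weighted mean in $\beta$ is minus the weighted covariance of $x$ and $f(x)$. Since $|f(x)-f(0)|\le C(d+\|x\|^2)$, we obtain

$$\|\bar x^{\star,k}-m^k\|\le C\beta\,\max_i\|u^{i,k}\|\,\Big(d+\max_i\|x^{i,k}\|^2\Big). \tag{3.5}$$

## 4 Structure of the shared noise

Let $\mathcal F_k$ be generated by $Q$, the initial data and $\eta^0,\dots,\eta^{k-1}$. The noise received by the swarm in hidden coordinate $l$ is $Z^{k,l}=(-(M_kv^{i,k})_l)_i\in\mathbb R^N$. Given $\mathcal F_k$, it is centered Gaussian with covariance $\delta^2\Sigma^{k,l}$, where

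$$\Sigma^{k,l}_{ii'}=\sum_jQ_{lj}^2\,u_j^{i,k}u_j^{i',k}.$$

For $Q=I$ this matrix has rank at most one. For a random rotation it is nearly isotropic. Set $K_0=\lfloor\sqrt{\log d}\rfloor$.

**Proposition 4.1.** Let Assumptions 1–3 hold, with step sizes that are deterministic or given by (3.2). Then, for $k\le K_0$,

$$\rho_k\prec d^{-1/2},\qquad \|u^{i,k}\|_\infty\prec1,\qquad \|\Sigma^{k,l}-\hat V_k\Pi\|\prec d^{-1/8}.$$

*Proof.* **Step 1: reductions.** Up to time $K_0$, rule (3.2) selects one of at most $K_0+2$ deterministic schedules. By a union bound, we may fix the schedule.

We have $\max_{k\le K_0}\|\eta^k\|_\infty\le\log d$, except with probability smaller than every power of $1/d$. Hence
$$\Lambda:=\prod_{k\le K_0}(3+L+2\|\eta^k\|_\infty)\prec1.$$
Iterating (3.1) gives $\max_i\|x^{i,k}\|\le\Lambda(\max_i\|x^{i,0}\|+Ck\sqrt d)\prec\sqrt d$. Then (3.4) and (3.5) give $\rho_k\prec d^{-1/2}$.

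Without $\rho$, formula (3.3) defines maps of $\mathbb R^{dN}$ whose consecutive compositions are $\Lambda$-Lipschitz. Deleting $\rho$ therefore changes the whole configuration by $\mathcal O_\prec(1)$ in Euclidean norm. It changes $\hat V_k$ and each entry of $\Sigma^{k,l}$ by $\mathcal O_\prec(d^{-1/2})$. We may thus assume that $\rho=0$.

**Step 2: delocalization.** Let $w$ be uniform on the unit sphere and independent of everything else. Let $\mathcal G$ be generated by $Q$, $w$ and all the $\eta^k$.

Given $\mathcal G$, the vectors $v^{1,k},\dots,v^{N,k}$ are exchangeable, because the noise is shared. Their sum is zero, so each has conditional mean zero. They are also $\Lambda$-Lipschitz functions of the Gaussian data $(y^{i,0})_i$. Gaussian concentration gives

$$\langle a,v^{i,k}\rangle\prec\|a\|\qquad\text{for every $\mathcal G$-measurable vector }a. \tag{4.1}$$

Taking $a=Qe_j$ proves $\|u^{i,k}\|_\infty\prec1$.

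**Step 3: the Gram matrix.** The norms $\|v^{i,k}\pm v^{i',k}\|$ are $\mathcal O_\prec(\sqrt d)$ and lie within $\mathcal O_\prec(1)$ of their conditional means. By polarization and exchangeability, $d^{-1}\langle v^{i,k},v^{i',k}\rangle$ is within $\mathcal O_\prec(d^{-1/2})$ of one number for all $i=i'$, and of another for all $i\ne i'$. This matrix has zero row sums and trace $(N-1)\hat V_k$. These two identities determine the two numbers and give

$$d^{-1}\langle u^{i,k},u^{i',k}\rangle=d^{-1}\langle v^{i,k},v^{i',k}\rangle=\hat V_k\Pi_{ii'}+\mathcal O_\prec(d^{-1/2}). \tag{4.2}$$

**Step 4: resampling a row.** Fix $l$, and let $H=I-2nn^\top$ be the reflection exchanging $e_l$ and $w$. The matrix $\tilde Q=HQ$ is Haar. Its $l$th row is $q=Q^\top w$, which is uniform on the sphere and independent of the original trajectory.

Run (3.3) with $\tilde Q$ in place of $Q$, keeping $y^{i,0}$ and $\eta^k$. Mark this system with tildes. It has the same law as the original system, and $\tilde M_k=HM_kH$. By (4.1),
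$$\|(\tilde M_k-M_k)v^{i,k}\|\le2\|M_k\|\,|\langle n,v^{i,k}\rangle|+2|\langle M_kn,v^{i,k}\rangle|\prec1.$$
By the Lipschitz bound, the two hidden configurations differ by $\mathcal O_\prec(\sqrt N)$. Using (4.1) again,
$$\|\tilde u^{i,k}-u^{i,k}\|=\|H\tilde v^{i,k}-v^{i,k}\|\prec\sqrt N.$$
Since $\|q\|_\infty\prec d^{-1/2}$, it follows that

$$\begin{aligned}\tilde\Sigma^{k,l}_{ii'}&=\sum_jq_j^2u_j^{i,k}u_j^{i',k}+\mathcal O_\prec(\sqrt{N/d})\\&=d^{-1}\langle u^{i,k},u^{i',k}\rangle+\mathcal O_\prec(\sqrt{N/d})\\&=d^{-1}\langle\tilde u^{i,k},\tilde u^{i',k}\rangle+\mathcal O_\prec(\sqrt{N/d}).\end{aligned}$$

For the second equality, write $q$ as a normalized Gaussian vector. Then apply Bernstein's inequality given the original trajectory, using $\|u^{i,k}\|_\infty\prec1$.

By equality in law, the relation between the first and last expressions holds without tildes. With (4.2), every entry of $\Sigma^{k,l}-\hat V_k\Pi$ is $\mathcal O_\prec(\sqrt{N/d})$. Its norm is therefore $\mathcal O_\prec(N^{3/2}d^{-1/2})$, and $N\le d^{1/4}$. ∎

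## 5 A self-annealing diffusion

Fix $\vartheta\in(0,1]$, and let $\lambda=s\alpha$ and $\delta^2=\vartheta\lambda$. Proposition 4.1 leads us to the system

$$dY_p=-\phi_p'(Y_p)\,dt-s(Y_p-\mathbb EY_p)\,dt+\sqrt{\vartheta sV(t)}\,dW_p,\qquad V(t)=\sum_p\nu_p\mathrm{Var}\,Y_p(t), \tag{5.1}$$

with $Y_p(0)\sim\mathcal N(0,1)$. The quantity $\sqrt V$ is a seminorm of $(Y_p)_p\in L^2$. The coefficients are therefore Lipschitz, and Picard iteration gives a unique solution.

By Itô's formula, $A=\sum_p\nu_p\mathbb EY_p^2$ satisfies $A'\le-(2a_0-s)A+2a_1$. So $V$ is bounded when $s\le\min\{a_0,1\}$. Applying Itô's formula to $Y_p^4$ then gives

$$\sup_{p,t}\mathbb EY_p(t)^4\le C, \tag{5.2}$$

uniformly in such $s$ and in the proportions. Fix $B$ with $|\mathbb EY_p(t)|\le B$.

### 5.1 Nearly constant temperature

For one profile $\phi$, consider

$$dY=-\phi'(Y)\,dt-s(Y-m(t))\,dt+\sqrt{2T(t)}\,dW, \tag{5.3}$$

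where $m$ and $T$ are deterministic and continuous. Given $\epsilon_0>0$, call the coefficients *$\gamma$-admissible* if
$$0\le s\le\gamma,\qquad |m|\le B,\qquad T_0\le T(t)\le(1+\epsilon_0)T_0\quad\text{for some }T_0\in(0,\gamma].$$
For a local minimizer $b$, let $\mathcal M_b$ consist of $b$ and all local minimizers with strictly smaller value.

**Lemma 5.1.** Under Assumption 1, there are $\epsilon_0,r_0>0$ with the following properties. For every profile and every local minimizer $b$, we have $\phi''>0$ on $[b-r_0,b+r_0]$. Moreover, for $0<r<r'\le r_0$,
$$\mathbb P\big(\mathrm{dist}(Y(t),\mathcal M_b)>r'\big)\to0\qquad\text{as }\gamma\to0,$$
uniformly over $t\ge0$, over $\gamma$-admissible coefficients, and over starting points with $|Y(0)-b|\le r$.

*Proof.* **Step 1: an interval around $b$.** If $\phi>\phi(b)$ on $(b,\infty)$, put $b_+=\infty$. Otherwise, let $y_+>b$ be the first point with $\phi(y_+)=\phi(b)$. Items 2 and 3 of Assumption 1 give $\phi'(y_+)<0$. Choose $b_+\in(b,y_+)$ with $\phi'<0$ on $[b_+,y_+]$.

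Define $b_-$ symmetrically. Then $b$ is the unique minimizer of $\phi$ on $[b_-,b_+]$. The gradient flow from a finite endpoint converges to a local minimizer with smaller value. Let $\tau$ be the exit time of $Y$ from $(b_-,b_+)$.

**Step 2: the process before exit.** We claim that, with the stated uniformity,

$$\mathbb P(\tau>t,\ |Y(t)-b|>r')\to0. \tag{5.4}$$

We treat the right side; the left side is symmetric. Define
$$U_0(y)=\int_b^y\min\Big\{\phi',\frac{\phi'}{1+\epsilon_0}\Big\}=\frac{\phi(y)-\phi(b)-\epsilon_0\int_b^y(\phi')^-}{1+\epsilon_0}.$$
The last integral is bounded and vanishes near $b$. For small $\epsilon_0$, the function $U_0$ is thus positive on $(b,b_+]$ and has positive derivative just to the right of $b$. It grows quadratically if $b_+=\infty$.

Consequently, if $r_0$ is small, then for each $r\in(0,r_0]$ there is $\chi>0$ such that
$$U(y):=U_0(y)-U_0(b+r)-\chi(y-b-r)\ge\chi(y-b-r)\qquad\text{on }[b+r,b_+].$$
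We choose $\epsilon_0$, and then $r_0$, for all the finitely many wells at once. We also require $[b-r_0,b+r_0]\subset(b_-,b_+)$ and $\phi''>0$ there.

The noise in (5.3) is additive, so the equation can be solved pathwise in both time directions, and solutions do not cross. Fix $t$. Let $\hat Y(u)$ be the value at time $t-u$ of the solution that equals $b+r'$ at time $t$. In the reversed filtration, $\hat Y$ is a diffusion with generator
$$T(t-u)\,\partial_y^2+\big[\phi'(y)+s(y-m(t-u))\big]\partial_y.$$
On $\{\tau>t,\ Y(t)>b+r'\}$ we have $\hat Y(u)<Y(t-u)$ for all $u\le t$. Hence $\hat Y$ hits $b+r$ by time $t$, before hitting $b_+$.

Let $G(y)=\int_y^{b_+}e^{-U/T_0}$. The generator applied to $G$ equals
$$G'(y)\big[\phi'(y)+s(y-m)-TU'(y)/T_0\big].$$
Admissibility gives $TU'/T_0\le\phi'-\chi$. The bracket is therefore nonnegative on $[b+r,b_+)$ once $\gamma(|b|+B)\le\chi$. Since $G'<0$, the stopped process $G(\hat Y)$ is a bounded nonnegative supermartingale.

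We have $G(b+r')\le\chi^{-1}T_0e^{-\chi(r'-r)/T_0}$ and $G(b+r)\ge cT_0$. The hitting probability is thus at most
$$G(b+r')/G(b+r)\le Ce^{-\chi(r'-r)/\gamma}.$$
This proves (5.4).

**Step 3: induction on the value of $b$.** For the global minimizer, $\tau=\infty$ and (5.4) is the assertion.

For another $b$, choose $t_1$ such that the gradient flow from each finite endpoint is within $r/2$ of its limit at time $t_1$. By Gronwall's inequality, $Y$ converges in probability to the gradient flow on bounded time intervals as $\gamma\to0$. This convergence is uniform over admissible coefficients and bounded starting points. There are three cases.

- On $\{\tau>t\}$, use (5.4).
- On $\{\tau\le t-t_1\}$, the point $Y(\tau+t_1)$ is within $r$ of a lower minimizer, except with probability $o(1)$. Apply the strong Markov property and the induction hypothesis. Time shifts preserve admissibility.
- The event $\{t-t_1<\tau\le t\}$ has probability $o(1)$. By (5.4), we may assume that $Y$ is within $r'$ of $b$ at time $(t-t_1)_+$. The gradient flow from there stays in $[b-r_0,b+r_0]$. ∎

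### 5.2 Agreement first occurs in the global wells

**Proposition 5.2.** Let Assumption 1 hold, let $\nu_p\ge\nu$ for all $p$, and let $\epsilon>0$. There are $V_*\in(0,1)$ and $s_0>0$ such that, for each $s\in(0,s_0]$, the following hold for (5.1).

1. The time $t^*=\inf\{t:V(t)\le V_*/4\}$ is at most a finite constant $\bar t(s)$.
2. If $t\le t^*$ and $V(t)\le4V_*$, then $|\mathbb EY_p(t)-z_p|\le\epsilon$ for every $p$.

The constants depend on the proportions only through $\nu$.

*Proof.* Put $r_1=\min\{r_0,\epsilon/2\}$ and $p_0=\min_p\mathbb P(|Y_p(0)-z_p|\le r_1/2)>0$. Choose $V_*$ with $8V_*/(\nu p_0)\le\epsilon^2/4$. We will prove assertion 1 together with

$$\mathbb P(|Y_p(t)-z_p|\le r_1)\ge p_0/2\qquad\text{for }t\le t^*. \tag{5.5}$$

Assertion 2 then follows from
$$\tfrac{p_0}2\big(|\mathbb EY_p(t)-z_p|-r_1\big)_+^2\le\mathrm{Var}\,Y_p(t)\le4V_*/\nu.$$

Let $\Delta=\epsilon_0V_*/8$. We use small constants $r\le r_1/2$ and $\zeta\le p_0/6$, and a large integer $J$. They are specified below and do not depend on $s$.

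**Step 1: initial descent.** Choose $t_0$ such that, with probability at least $1-\zeta$, the gradient flow from $Y_p(0)$ is within $r/2$ of a local minimizer at time $t_0$. For small $s$, the process $Y_p$ stays within $r/2$ of this flow on $[0,t_0]$ with probability at least $1-\zeta$. This proves (5.5) for $t\le t_0$, and we may assume that $t^*>t_0$.

Define the deterministic times
$$t_{j+1}=t^*\wedge\inf\{t\ge t_j:|V(t)-V(t_j)|\ge\Delta\}.$$
On $[t_j,t_{j+1}]$, the temperature $T=\vartheta sV/2$ varies by a factor of at most $1+\epsilon_0$. It lies between $T_{\min}=\vartheta sV_*/8$ and $Cs$. So Lemma 5.1 applies on each interval, with $\gamma=Cs$ and the coefficients extended by constants.

**Step 2: each interval has bounded length.** Choose $B_1$ such that $\phi_p'(y)+s(y-m)$ is at least $-B_1$ for $y\ge z_p$, and at least $1$ for $y\ge B_1$. Define
$$\Psi(z_p)=0,\qquad \Psi'(y)=1+\exp\big((2B_1+1)(B_1-y)/T_{\min}\big).$$
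The generator of (5.3) applied to $\Psi$ is at most $-1$ on $[z_p,\infty)$. A symmetric function works to the left of $z_p$. By (5.2), the expected time to hit $z_p$ from $Y_p(t_j)$ is at most a constant $C_s$.

Suppose that $t:=t_j+C_s/\zeta<t_{j+1}$. Apply Markov's inequality to this hitting time, and then Lemma 5.1 with $b=z_p$. For small $s$, we get $|Y_p(t)-z_p|\le2r$ with probability at least $1-2\zeta$. By (5.2),
$$V(t)\le4r^2+C\sqrt\zeta<V_*/4$$
when $r$ and $\zeta$ are small. This contradicts $t<t^*$. Hence $t_{j+1}-t_j\le C_s/\zeta$.

**Step 3: the number of intervals is bounded.** Apply Lemma 5.1 successively, with the radii $r(1+j/J)$ for $0\le j\le J$. Take $s$ so small that each application fails with probability at most $\zeta/J$.

With probability at least $1-3\zeta$, each $Y_p(t_j)$ with $j\le J$ is then within $2r$ of a local minimizer $b_j$, and $b_{j+1}\in\mathcal M_{b_j}$. Every change of $b_j$ strictly lowers its value, so there are fewer than $n_p$ changes. Using (5.2) on the exceptional event, we obtain
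$$\sum_{j<J}\mathbb E|Y_p(t_{j+1})-Y_p(t_j)|^2\le C+CJ(r^2+\sqrt\zeta).$$
Also, $|V(t')-V(t)|^2\le C\sum_p\nu_p\mathbb E|Y_p(t')-Y_p(t)|^2$. If $t_J<t^*$, it follows that
$$J\Delta^2\le C+CJ(r^2+\sqrt\zeta).$$
This is false if we choose $C(r^2+\sqrt\zeta)\le\Delta^2/2$ and $J>2C/\Delta^2$. Hence $t^*=t_J\le t_0+JC_s/\zeta$.

Finally, on the events of Step 1, a path that starts within $r_1/2$ of $z_p$ has $b_0=z_p$. Moreover, $\mathcal M_{z_p}=\{z_p\}$. For $t\in[t_j,t_{j+1}]$, make the last application of Lemma 5.1 at time $t$. The probability in (5.5) is then at least $p_0-3\zeta\ge p_0/2$. ∎

We need a discrete version. With independent standard Gaussians $\xi_{p,k}$ and $X_{p,0}$, define

$$X_{p,k+1}=X_{p,k}-\alpha\phi_p'(X_{p,k})-\lambda(X_{p,k}-\mathbb EX_{p,k})+\delta\sqrt{V_k}\,\xi_{p,k},\qquad V_k=\sum_p\nu_p\mathrm{Var}\,X_{p,k}. \tag{5.6}$$

**Corollary 5.3.** Take $\epsilon=R/6$ in Proposition 5.2 and fix $s\in(0,s_0]$. For all sufficiently small $\alpha$, there is $k^*\le K:=\lceil\bar t(s)/\alpha\rceil$ with $V_{k^*}\le V_*/2$. For $k\le k^*$, we have $\mathbb EX_{p,k}^2\le C$, and
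$$V_k\le2V_*\quad\Longrightarrow\quad\max_p|\mathbb EX_{p,k}-z_p|\le R/3.$$

*Proof.* Recursion (5.6) is the Euler scheme for (5.1). The coefficients are Lipschitz in $L^2$, uniformly in the proportions. Using the same Brownian increments, Itô's isometry and Gronwall's inequality give
$$\|X_{p,\lfloor t/\alpha\rfloor}-Y_p(t)\|_{L^2}\le C_s'\sqrt\alpha\qquad\text{for }t\le\bar t(s).$$
Take $k^*=\lfloor t^*/\alpha\rfloor$. ∎

## 6 Global convergence and complexity

Fix $V_*,s,\alpha$ as in Corollary 5.3, with $\alpha\le1$, $\lambda=s\alpha\le1/4$ and $\delta^2=\vartheta\lambda$. Constants may now depend on these choices. Write $y_l^k=(y_l^{i,k})_i\in\mathbb R^N$, and set

$$S_k=\hat V_k^{1/2},\qquad E_k=\|\bar y^k-z\|_\infty,\qquad A_k=\max_l|\Pi y_l^k|_N,\qquad \omega_k=\max_l|Z^{k,l}|_N.$$

### 6.1 The state at the switching time

After adding auxiliary Gaussian variables to the filtration, we can write
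$$Z^{k,l}=\delta(\Sigma^{k,l})^{1/2}\xi^{k,l},$$
where $\xi^{k,l}\sim\mathcal N(0,I_N)$ is independent of $\mathcal F_k$ and is $\mathcal F_{k+1}$-measurable. For each fixed $l$, the vectors $y_l^0,\xi^{0,l},\xi^{1,l},\dots$ are therefore independent. We do not need independence across $l$.

Suppose that $N\ge C_0\log d$ with $C_0$ large. With high probability, Proposition 4.1 and a union bound give, for all $k<K_0$ and all $l$,

$$|\xi^{k,l}|_N\le2,\qquad |Z^{k,l}-\delta S_k\Pi\xi^{k,l}|_N\le d^{-1/20},\qquad \rho_k\le d^{-1/3}. \tag{6.1}$$

**Lemma 6.1.** Let Assumptions 1–3 hold and use rule (3.2). If $\epsilon_h$ is small enough and $N\ge C_0\log d$ with $C_0$ large enough, then with high probability
$$\kappa\le K,\qquad E_\kappa\le R/2,\qquad A_\kappa\le C_1.$$
The constants do not depend on $\alpha'$.

*Proof.* For each $l$, let $X_l^k\in\mathbb R^N$ consist of $N$ independent copies of (5.6) with profile $p(l)$. Start them at $y_l^0$ and drive them by $\xi^{k,l}$. For $k\le K$, each copy is a Lipschitz function of Gaussian variables, with a constant independent of $d$.

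Fix $\epsilon'>0$. By Bernstein's inequality, the following hold except with probability $Ce^{-cN}$, where $c$ depends on $\epsilon'$:

$$|\bar X_l^k-\mathbb EX_{p(l),k}|\le\epsilon',\qquad \Big||\Pi X_l^k|_N-\sqrt{\mathrm{Var}\,X_{p(l),k}}\Big|\le\epsilon',\qquad |\bar\xi^{k,l}|\le\epsilon'. \tag{6.2}$$

For large $C_0$, they hold for all $l$ and all $k\le K$ with high probability.

Let $D_k=\max_l|y_l^k-X_l^k|_N$, so that $D_0=0$. Since $S_k^2=\frac N{N-1}\,d^{-1}\sum_l|\Pi y_l^k|_N^2$, we have

$$|S_k-\sqrt{V_k}|\le2(D_k+\epsilon')+C/N. \tag{6.3}$$

For $k<\kappa\wedge k^*$, subtract (5.6) from (3.3). By (6.1)–(6.3),
$$\begin{aligned}D_{k+1}&\le(2+L)D_k+\epsilon'+\epsilon_h+\rho_k+\max_l|Z^{k,l}-\delta\sqrt{V_k}\,\xi^{k,l}|_N\\&\le C(D_k+\epsilon'+\epsilon_h)+o(1).\end{aligned}$$
There are at most $K$ steps. Thus, for small $\epsilon'$ and $\epsilon_h$, large $d$, and all $k\le\kappa\wedge k^*$,
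$$D_k+\epsilon'\le R/6,\qquad |\hat V_k-V_k|\le V_*/4.$$
Since $V_{k^*}\le V_*/2$, this forces $\kappa\le k^*$. It also gives $V_\kappa\le2V_*$. Corollary 5.3 and (6.2) now bound $E_\kappa$ and $A_\kappa$. ∎

At time $\kappa$, every particle may still be in a wrong well in a positive proportion of the coordinates. Their average is nevertheless in the correct well in all $d$ coordinates.

### 6.2 The main theorem

**Theorem 6.2.** Fix profiles satisfying Assumption 1, a number $\nu>0$, and $\vartheta\in(0,1]$. There are $V_*,s_0>0$ such that, for every $s\in(0,s_0]$ and every sufficiently small $\alpha>0$ (depending on $s$), there are constants $\alpha'\in(0,\alpha)$, $\epsilon_h>0$ and $C_0$ with the following property.

Let $\varepsilon\in(0,1)$, and let Assumptions 2 and 3 hold. Run (3.1)–(3.2) with
$$\lambda=s\alpha,\qquad \delta^2=\vartheta\lambda,\qquad C_0\log d\le N\le d^{1/4},\qquad \beta\le d^{-2},\qquad \sigma\le\varepsilon/d.$$
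Then, for $K_\varepsilon=\lceil C_0\log(d/\varepsilon)\rceil$,
$$\mathbb P\Big(\max_i\|x^{i,K_\varepsilon}-x^*\|\le\varepsilon\Big)\longrightarrow1\qquad\text{as }d\to\infty.$$
The probability is over $Q$, the initial data and the noise. The convergence is uniform in $\varepsilon,F,N,\beta,\sigma$. With $N=\lceil C_0\log d\rceil$, the algorithm uses $\mathcal O(d\log d\,\log(d/\varepsilon))$ function values.

*Proof.* Take $\epsilon_h\le\mu R/16$, small enough for Lemmas 3.1 and 6.1. Choose $\alpha'<\alpha$ so that $\theta:=2\alpha'L/\lambda$ satisfies

$$\theta\le1/4,\qquad \theta(C_1+10/\lambda)\le R/8. \tag{6.4}$$

Enlarge $C_0$ so that $C_0\ge1+1/(\alpha'\mu)$. We work on the events of (6.1) and Lemma 6.1, and on $\{\max Q_{lj}^2\le Cd^{-1}\log d\}$.

**Step 1: a criterion for the mean to remain in $\mathcal B$.** Let $k\ge\kappa$ and $\bar y^k\in\mathcal B$. Averaging (3.3) over the particles cancels the term containing $v^{i,k}$. The average and the centered part of (3.3) give
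$$\begin{aligned}E_{k+1}&\le(1-\alpha'\mu)E_k+\alpha'(LA_k+\epsilon_h)+\rho_k,\\ A_{k+1}&\le(1-\lambda+\alpha'L)A_k+\alpha'\epsilon_h+\omega_k+\rho_k.\end{aligned}$$
Since $\alpha'\mu\le\alpha'L\le\lambda/8$, the quantity $\Gamma_k=E_k+\theta A_k$ satisfies
$$\Gamma_{k+1}\le(1-\alpha'\mu)\Gamma_k+2\alpha'\epsilon_h+\theta\omega_k+2\rho_k.$$
Suppose that

$$\sum_{k=\kappa}^{n-1}\omega_k\le10/\lambda,\qquad \sum_{k=\kappa}^{n-1}\rho_k\le R/16. \tag{6.5}$$

By induction and (6.4), we then have $\Gamma_k\le7R/8$, and hence $\bar y^k\in\mathcal B$, for $\kappa\le k\le n$.

**Step 2: times up to $K_0$.** The weighted mean cancels from differences of particles. Put $w_j^k=\frac1{d(N-1)}\sum_i(u_j^{i,k})^2$, so that $\sum_jw_j^k=S_k^2$. For $k\ge\kappa$, equations (2.1) and (3.1) give

$$S_{k+1}\le\Big(\sum_j(1-\lambda-\eta_j^k)^2w_j^k\Big)^{1/2}+\frac\lambda8S_k+2L\sigma. \tag{6.6}$$

Our parameters satisfy $((1-\lambda)^2+\delta^2)^{1/2}\le1-3\lambda/8$. For $k<K_0$, Proposition 4.1 gives $w_j^k\prec1/d$. By Bernstein's inequality given $\mathcal F_k$, the sum in (6.6) is within $\mathcal O_\prec(d^{-1/2})$ of its conditional mean. Hence, with high probability,
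$$S_{k+1}\le(1-\lambda/4)S_k+d^{-1/5}\qquad(\kappa\le k<K_0).$$
We have $S_\kappa\le1$, and (6.1) gives $\omega_k\le2S_k+d^{-1/20}$. Therefore

$$\sum_{k=\kappa}^{K_0-1}\omega_k\le9/\lambda,\qquad \sum_{k=\kappa}^{K_0-1}\rho_k=o(1),\qquad S_{K_0}\le e^{-c\sqrt{\log d}}. \tag{6.7}$$

In particular, $\bar y^{K_0}\in\mathcal B$. All events used so far belong to $\mathcal F_{K_0}$. From now on, we condition on $\mathcal F_{K_0}$ and assume that they hold.

**Step 3: times after $K_0$.** Jensen's inequality in (6.6) gives

$$\mathbb ES_k\le(1-\lambda/4)^{k-K_0}S_{K_0}+C\sigma. \tag{6.8}$$

Let $\tau$ be the first $k\ge K_0$ with $\bar y^k\notin\mathcal B$ or $S_k>1$. For $k<\tau$, we have $\max_i\|u^{i,k}\|\le\sqrt{Nd}\,S_k$ and $\max_i\|x^{i,k}\|\le C\sqrt{Nd}$. Since $\beta(Nd)^{3/2}\le1$, equations (3.4) and (3.5) imply

$$\mathbb E[\rho_k\mid\mathcal F_k]\le C(S_k+\sigma\sqrt d)\qquad\text{on }\{k<\tau\}. \tag{6.9}$$

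The bound on the entries of $Q$ gives $\mathbb E[|Z^{k,l}|_N^2\mid\mathcal F_k]\le CS_k^2\log d$. Gaussian concentration and a union bound over $l$ then give $\mathbb E[\omega_k\mid\mathcal F_k]\le CS_k\log d$. Consequently,
$$\mathbb E\sum_{k=K_0}^{K_\varepsilon}\big(S_k+\omega_k+\rho_k\mathbf 1_{\{k<\tau\}}\big)\le C\big(S_{K_0}\log d+K_\varepsilon\sigma\sqrt d\big)=o(1).$$
This is uniform in $\varepsilon$, because $\varepsilon\log(d/\varepsilon)\le1+\log d$.

By Markov's inequality, the sum is $o(1)$ with high probability. On this event, $S_k\le1$ for $K_0\le k\le K_\varepsilon$. Together with (6.7), it also gives (6.5) with $n=\tau\wedge K_\varepsilon$. Step 1 shows that $\tau>K_\varepsilon$.

**Step 4: linear convergence.** For $k<\tau$, Lemma 3.1 gives
$$\|\bar y^{k+1}-y^*\|\le(1-\alpha'\mu)\|\bar y^k-y^*\|+\alpha'L\sqrt d\,S_k+\rho_k.$$
Take expectations on $\{k<\tau\}$, and use (6.8), (6.9) and $\alpha'\mu\le\lambda/8$. This yields
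$$\mathbb E\big[\|\bar y^k-y^*\|\mathbf 1_{\{k\le\tau\}}\big]\le C\sqrt d\,\big((1-\alpha'\mu)^{k-K_0}+\sigma\big).$$
Now add $\max_i\|u^{i,k}\|\le\sqrt{Nd}\,S_k$ and set $k=K_\varepsilon$. Since $(1-\alpha'\mu)^{K_\varepsilon-K_0}\le\varepsilon/d$, we obtain
$$\mathbb E\Big[\max_i\|x^{i,K_\varepsilon}-x^*\|\mathbf 1_{\{K_\varepsilon\le\tau\}}\Big]\le C\sqrt{Nd}\,\varepsilon/d\le Cd^{-3/8}\varepsilon.$$
Markov's inequality completes the proof. ∎

## 7 Comparison with other methods

Suppose that some $z_p\ne0$ and that $\epsilon_h$ is small. The proof of Lemma 3.1 then gives $\|x^*\|\ge c\sqrt d$. The next bounds place no restriction on $N$ or $\beta$.

**Proposition 7.1.** Let Assumptions 1 and 2 hold, with $\epsilon_h$ as in Lemma 3.1, and suppose that $x^*\ne0$. In items 1 and 2, the initial points are i.i.d. $\mathcal N(0,I_d)$. They, the noise and $Q$ are independent.

1. If $\varrho=((1-\lambda)^2+\delta^2)^{1/2}<1$, then vanilla-CBO satisfies
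$$\mathbb P\Big(\inf_{i,k}\|x^{i,k}-x^*\|\le\tfrac12\|x^*\|\Big)\le\frac{4\sqrt{2\log(2N)}}{(1-\varrho)\|x^*\|}.$$
2. Suppose that $h=0$ and that some profile has more than one local minimizer. Consider $N$ runs of exact gradient descent with steps in $[0,1/L]$. The probability that some run converges to $x^*$ is at most $Ne^{-cd}$.
3. Any algorithm that accesses $Q$ only through $n$ values of $f$ outputs a point within $\|x^*\|/2$ of $x^*$ with probability at most $4(n+1)/(3d)$.

*Proof.* 1. Condition on $Q$, and let $e=x^*/\|x^*\|$. Put $P_0=\mathbf 1$ and $P_{k+1}=(1-\lambda-\eta^k)\odot P_k$. By induction,
$$x^{i,k}=P_k\odot x^{i,0}+\sum_{j<k}(P_j-P_{j+1})\odot\bar w_j,$$
where each $\bar w_j$ is a convex combination of the initial points. Hence
$$\sup_{i,k}|\langle x^{i,k},e\rangle|\le2\sum_{j\ge0}\max_i|\langle P_j\odot e,x^{i,0}\rangle|.$$
Since $\mathbb E\|P_j\odot e\|^2=\varrho^{2j}$, the $j$th maximum has expectation at most $\varrho^j\sqrt{2\log(2N)}$. On the event in question, the left side is at least $\|x^*\|/2$. Apply Markov's inequality.

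2. Each map $t\mapsto t-\alpha_k\phi_p'(t)$ is increasing and fixes the critical points. A hidden coordinate therefore never crosses a local maximizer. In each run, at least $\nu d$ independent coordinates have a fixed positive probability of starting beyond one.

3. We may assume that $n+1\le d$. Orthonormalize the queries and the output in order, adding a new unit vector whenever there is linear dependence. This gives $b_1,\dots,b_{n+1}$. Each $b_j$ is determined by $Qb_1,\dots,Qb_{j-1}$ and the algorithm's own randomness. Given these, $Qb_j$ is uniform on the unit sphere of their orthogonal complement.

Thus $(Qb_j)_j$ is a uniformly random frame, and
$$\mathbb E\sum_j\langle b_j,x^*\rangle^2=\mathbb E\sum_j\langle Qb_j,y^*\rangle^2=\frac{n+1}d\|x^*\|^2.$$
Success requires the sum to be at least $\frac34\|x^*\|^2$. Apply Markov's inequality. ∎

For example, take the randomly rotated Rastrigin function with its profile translated by any fixed nonzero amount. ESCBO succeeds with $\mathcal O(\log d)$ particles. Vanilla-CBO with the same $\lambda$ and $\delta$, and multistart gradient descent with steps at most $1/L$, both need $e^{\Omega(d)}$.

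## 8 Conclusion

On the class (1.1), under Assumptions 1–3, the gradient step changes how consensus-based optimization finds the minimizer. Disagreement keeps the temperature positive until every hidden coordinate favors its global well. Averaging logarithmically many particles then corrects all coordinates at once. With the parameters of Theorem 6.2, this gives a nearly linear number of function evaluations in $d$.

The result has three main limitations. It requires smooth profiles from a fixed list, each used in a positive proportion. Its constants involve low-temperature transition times and are not practical estimates. Finally, it requires nearly uniform weights. Our parameter range includes the relation $\delta^2=\lambda$ used in the benchmark experiments of [1], but the theorem does not cover the large values of $\beta$ used there.
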